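# Minimax Rates for Policy Impacts in Spatial Panels with Two Unknown Weight Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the impact of a covariate on each unit can be estimated in the model $\mathbf y_t=\mathbf W_1\mathbf y_t+\mathbf W_2\mathbf X_t\boldsymbol\beta+\boldsymbol\epsilon_t$, when both weight matrices are unknown and need not be identified. Off-diagonal absolute row sums are at most $\eta<1$. The covariates are bounded, and the one of interest has a non-degenerate innovation. The errors are sub-Gaussian martingale differences with unknown cross-sectional correlation. With at most $d\ge2$ links per row, $N$ units and $\log N\le T\le N$ periods, the minimax rate for the largest unit-level error is
$$\Big(\frac{\log N}{T}\Big)^{\alpha},\qquad \alpha=\frac{\log(1/\eta)}{\log(d/\eta^2)}<\frac12,$$
although each equation has boundedly many nonzero coefficients. For randomized covariates and weights of either sign on a known graph, we find the rate for every graph and every linked unit. The slowdown needs global spillovers, local spillovers and correlated errors together. When columns obey the same bounds as rows, removing any one of the three restores the rate $(\log N/T)^{1/2}$, provided in the third case that the error variances are constant over time and bounded away from zero.

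*Key words and phrases.* Spatial weight matrices; total impacts; reflection problem; minimax rates; fix-point estimation.

## 1 Introduction

Lam and Souza [2014] proposed a spatial panel model with two unknown sparse weight matrices. The matrix $\mathbf W_1$ carries global spillovers, through the outcomes of other units. The matrix $\mathbf W_2$ carries local spillovers, through their covariates. Their theory for the adaptive LASSO assumes vanishing error variances and a restricted eigenvalue condition. Other work allows fixed noise by using instruments or conditions on the network; see Ahrens and Bhattacharjee [2015], Rose [2018], Lam and Souza [2020], de Paula et al. [2025] and Juodis et al. [2026]. These papers aim at the weights, and so need conditions that identify them.

A policy maker often needs only the impact matrix $\boldsymbol\Pi=(\mathbf I_N-\mathbf W_1)^{-1}\mathbf W_2$. It is identified even when its two factors are not, and it is determined by at most $2d$ numbers per unit. Does it then matter, for predicting the effect of a policy, that we cannot tell which spillovers are global and which are local?

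We show that it matters, and find the exact cost. Under the assumptions of section 4.1, the results are as follows.

1. On a known graph, with signed weights and randomized covariates, the minimax error for the total impact on a linked unit has order $\eta^\ell$. Here $\ell$ is the first radius at which the unit's neighbourhood has at least $T\eta^{2\ell}$ members (Theorem 1).
2. With an unknown graph of bounded degree, one estimator attains this order for all units and all bounded policies at once, with $T$ replaced by $T/\log(N\vee T)$ (Theorem 2).
3. For $\log N\le T\le N$, the resulting worst-case rate $(\log N/T)^\alpha$ is sharp, including the logarithm. This remains true when all weights are positive and equal (Theorem 3).
4. The endogenous, contextual and correlated effects of Manski [1993] are all needed for the slowdown. With bounded columns, ruling out any one of them gives the parametric rate. For correlated effects we also need constant variances bounded away from zero (Theorem 4).

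An alternative to estimating the weights is to regularize the reduced form, as the conclusion of Lam and Souza [2014] suggests. Manresa [2016] treats the case $\mathbf W_1=\mathbf 0$. Ata et al. [2018] approximate an equilibrium response matrix by a sparse one, using geometric decay and the growth of neighbourhoods. Theorem 5 shows that, for the loss over all bounded policies, any method that fits each reduced form equation separately has a strictly worse exponent than $\alpha$.

Balancing truncation bias against neighbourhood size is familiar from nonparametric models of interference; see Leung [2022] and Faridani and Niehaus [2026]. Hu and Wager [2023] find an exponent of a similar kind in partially observed Markov decision processes. To our knowledge, it has not been observed that a sparse linear spatial model is as hard, for a single unit, as the nonparametric model of geometric decay that contains it. Hayes and Levin [2024] exhibit a different gap between identification and estimation, for scalar coefficients on a known network with growing degrees.

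Section 2 sets out the model and section 3 the estimator. Section 4 contains the results. Computation and numerical values of the rates are discussed in sections 5 and 6, and section 7 concludes. All proofs are in section 8.

## 2 The Model

We observe
$$\mathbf y_t=\mathbf W_1\mathbf y_t+\mathbf W_2\mathbf X_t\boldsymbol\beta+\boldsymbol\epsilon_t,\qquad t=1,\dots,T,\tag{2.1}$$
where $\mathbf y_t$ is $N\times1$ and $\mathbf X_t$ is $N\times K$. As in Lam and Souza [2014], $\mathbf W_1$ has zero diagonal, $\mathbf W_2$ has unit diagonal, and $\beta_1=1$. For $j\ne i$, we say that $i$ has a *global link* to $j$ if $w_{1,ij}\ne0$, and a *local link* to $j$ if $w_{2,ij}\ne0$.

Put $\mathbf x_t=\mathrm{vec}(\mathbf X_t)$, $\mathbf B=\boldsymbol\beta^{\mathrm T}\otimes\mathbf W_2$ and $\mathbf R=(\mathbf I_N-\mathbf W_1)^{-1}$. Then
$$\mathbf y_t=\mathbf m_t+\boldsymbol\nu_t,\qquad \mathbf m_t=\mathbf R\mathbf B\mathbf x_t=\mathbf W_1\mathbf m_t+\mathbf B\mathbf x_t,\qquad \boldsymbol\nu_t=\mathbf R\boldsymbol\epsilon_t.\tag{2.2}$$
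The first $N$ columns of $\mathbf R\mathbf B$ form $\boldsymbol\Pi$. A policy that shifts the first covariate by $\mathbf z$ shifts the outcomes by $\boldsymbol\Pi\mathbf z$. The uniform policy gives the *total impacts* $\boldsymbol\tau=\boldsymbol\Pi\mathbf 1$; see LeSage and Pace [2009].

We write $\boldsymbol\Pi_i$ for the $i$-th row. The norm $\|\widehat{\boldsymbol\Pi}_i-\boldsymbol\Pi_i\|_1$ is the largest error for unit $i$ over all policies with $\|\mathbf z\|_\infty\le1$. The maximum absolute row sum $\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|_\infty$ is its maximum over units.

**Example 1.** Let $N=2$ and $K=1$. Suppose unit 2 has no links and unit 1 has a global link of weight $w$. Then
$$y_{t1}=wy_{t2}+X_{t1}+\epsilon_{t1}=X_{t1}+wX_{t2}+(\epsilon_{t1}+w\epsilon_{t2}).$$
The link could equally be local, with correlated errors. Here the ambiguity is harmless, since both readings give the same $\boldsymbol\Pi$. The difficulty arises when unit 2 responds very weakly to each of many other units.

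## 3 Estimation of the Impact Matrix

By (2.2), each mean $m_{ti}$ is a sparse linear function of $(\mathbf m_t,\mathbf x_t)$. We therefore regress $y_{ti}$ on fitted means and covariates, and define the fitted means as a fixed point.

Let $n_0=d+K(d+1)$. Let $\mathcal Q$ be the finite set of $\boldsymbol\theta=(\mathbf w,\mathbf v)\in\mathbb R^N\times\mathbb R^{NK}$ with at most $n_0$ nonzero entries, all multiples of $1/T$, such that $\|\mathbf w\|_1\le\eta$ and $\|\mathbf v\|_1\le2b$. The constant $b$ appears in section 4.1, and the tuning constants $h$ and $r$ are given in (8.3).

**The recursive fix-point estimator**

1. At time $t$, for each $i$, compute the mean of $\boldsymbol\theta\in\mathcal Q$ under weights proportional to
$$\exp\Big\{-h\sum_{s<t}(y_{si}-\mathbf w^{\mathrm T}\widehat{\mathbf m}_s-\mathbf v^{\mathrm T}\mathbf x_s)^2\Big\}.$$
Use this mean as the $i$-th row of $(\overline{\mathbf W}_t,\overline{\mathbf B}_t)$.
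2. Set $\widehat{\boldsymbol\Gamma}_t=(\mathbf I_N-\overline{\mathbf W}_t)^{-1}\overline{\mathbf B}_t$ and $\widehat{\mathbf m}_t=\widehat{\boldsymbol\Gamma}_t\mathbf x_t$. The inverse exists because $\|\overline{\mathbf W}_t\|_\infty\le\eta$.
3. After time $T$, let $\overline{\boldsymbol\Pi}$ be the first $N$ columns of $T^{-1}\sum_t\widehat{\boldsymbol\Gamma}_t$.
4. Let $\widehat{\boldsymbol\Pi}_i$ be a vector of least $L_1$ norm within Euclidean distance $r$ of $\overline{\boldsymbol\Pi}_i$.

Regressing on fitted means goes back to the fix-point method of Wold [1965] and the output-error recursion of Landau [1976]. The analysis of exponential weights follows Juditsky et al. [2008]; see also Gerchinovitz [2013]. Step 4 is the programme of Candès et al. [2006]. The row sum condition joins these pieces together: each equation inherits at most a fraction $\eta$ of the error in the others.

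## 4 Minimax Rates

### 4.1 Main assumptions and notations

Let $(\mathbf X_t,\boldsymbol\epsilon_t)$ be adapted to a filtration $\{\mathcal F_t\}$, and let $\mathcal H_t$ be generated by $\mathcal F_{t-1}$ and $\mathbf X_t$.

**A1.** $\|\mathbf W_1\|_\infty\le\eta$ and $\|\mathbf W_2-\mathbf I_N\|_\infty\le\eta$, where $0<\eta<1$. Also $\|\boldsymbol\beta\|_1\le b$, where $b\ge1$.

**A2.** $|X_{t,jk}|\le1$, and $E(\mathbf x_t\mathbf x_t^{\mathrm T}\mid\mathcal F_{t-1})\succeq u\,\mathrm{diag}(\mathbf I_N,\mathbf 0)$ for some $u\in(0,1]$.

**A3.** $E\{\exp(s\epsilon_{ti})\mid\mathcal H_t\}\le\exp(s^2\sigma_0^2/2)$ for all $s$, $t$ and $i$.

**A4.** Each row of $\mathbf W_1$ and of $\mathbf W_2-\mathbf I_N$ has at most $d$ nonzero entries, where $d\ge2$.

**A5.** The transposes of the two matrices also satisfy the row conditions in A1 and A4.

Only the first covariate needs an innovation in A2. The others may be bounded functions of the past, and stationarity is not required. Assumption A3 allows any cross-sectional dependence, including common factors. Assumption A5 is not needed for Theorems 1 and 2.

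The design is *randomized* if the entries of $\mathbf X_t$ are independent uniform signs, independent of $\mathcal F_{t-1}$. Then A2 holds with $u=1$.

Positive constants $c$, $C$ and $N_0$ depend only on $(d,\eta,K,b,u,\sigma_0)$, which we treat as known. We put $\lambda_T=\{\log(N\vee T)/T\}^{1/2}$.

A directed graph $\mathcal G$ *carries* the model if it contains every global and local link. Let $\mathrm{dist}(i,j)$ be the length of a shortest path from $i$ to $j$. Let $V_i(\ell)$ count the units with $\mathrm{dist}(i,j)\le\ell$, including $i$. For $n\ge1$, define
$$\ell_i(n)=\min\{\ell\ge1:V_i(\ell)\ge n\eta^{2\ell}\},\qquad\rho_i(n)=\eta^{\ell_i(n)}.\tag{4.1}$$

### 4.2 Main results

Impacts decay geometrically with distance. The first lemma shows that, for a single unit, the model implies little else.

**Lemma 1.** *Fix a graph $\mathcal G$ and a unit $i$.*

*(a) If A1 holds and $\mathcal G$ carries the model, then $\sum_{j:\,\mathrm{dist}(i,j)>\ell}|\Pi_{ij}|\le2\eta^\ell/(1-\eta)$ for all $\ell\ge0$.*

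*(b) Let $\mathbf a$ be supported on the units $j\ne i$ reachable from $i$, with $\sum_j|a_j|\eta^{-\mathrm{dist}(i,j)}\le1$. There are two pairs $(\mathbf W_1,\mathbf W_2)$, satisfying A1 and carried by $\mathcal G$, whose impact matrices agree outside row $i$ and have $i$-th rows $\mathbf e_i$ and $\mathbf e_i+\mathbf a$.*

Here $\mathbf e_i$ is the $i$-th unit vector. Since the other rows agree, the mean responses of the other units cannot distinguish the two pairs.

**Theorem 1.** *Let $\mathcal G$ be any known directed graph, and let $i$ be a unit with a link to some other unit. Over all models with the randomized design that satisfy A1 and A3 and are carried by $\mathcal G$,*
$$c\,\rho_i(T)\le\inf_{\widehat\tau_i}\sup E|\widehat\tau_i-\tau_i|\le C\rho_i(T)\qquad\text{for all }T\ge1.$$
*The constants depend only on $\eta$, $b$ and $\sigma_0$.*

We turn to unknown graphs and general designs. The next lemma needs no identification of the weights.

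**Lemma 2.** *Let A1–A4 hold and $T\ge2$. With probability at least $1-3(N\vee T)^{-2}$,*
$$\max_i\frac1T\sum_{t=1}^T(\widehat m_{ti}-m_{ti})^2\le C\lambda_T^2,\qquad\max_i\|\overline{\boldsymbol\Pi}_i-\boldsymbol\Pi_i\|_2\le r\le C\lambda_T.$$

**Theorem 2.** *Let A1–A4 hold, $T\ge2$ and $\lambda_T\le1$. Compute $\rho_i$ on any graph that carries the model; the estimator does not use this graph. With probability at least $1-3(N\vee T)^{-2}$, for all $i$,*
$$\|\widehat{\boldsymbol\Pi}_i-\boldsymbol\Pi_i\|_1\le C\min\{\rho_i(\lambda_T^{-2}),\ \lambda_T^{2\alpha}\},\qquad\alpha=\frac{\log(1/\eta)}{\log(d/\eta^2)}.$$

The proof of Lemma 1(b) lets global and local links of opposite signs cancel. One might hope that positive weights, bounded away from zero, remove the difficulty. They do not.

**Theorem 3.** *Let $N\ge N_0$ and $\log N\le T\le N$. Take suprema over the models satisfying A1 and A3–A5 in which every link has weight exactly $\eta/d$ and the errors are Gaussian and independent of the covariates.*

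*(a) For the randomized design,*
$$\inf_{\widehat{\boldsymbol\tau}}\sup P\big(\max_i|\widehat\tau_i-\tau_i|\ge c\lambda_T^{2\alpha}\big)\ge1/2.$$

*(b) For every given law of the covariate process with $|X_{t,jk}|\le1$,*
$$\inf_{\widetilde{\boldsymbol\Pi}}\sup P\big(\|\widetilde{\boldsymbol\Pi}-\boldsymbol\Pi\|_\infty\ge c\lambda_T^{2\alpha}\big)\ge1/2.$$

Together with Theorem 2, this gives the minimax rate $(\log N/T)^\alpha$ under A1–A4, both for the total impacts and for all policies at once. For the latter loss, no exogenous bounded design has a better rate than simple randomization.

**Remark 1.** In the proof, $\mathbf W_1+\mathbf W_2$ is the same under all hypotheses. The bound therefore survives if we are told who is linked to whom, and how strongly, but not which links are global. The errors there are a first order spatial moving average, a case covered by Remark 1 of Lam and Souza [2014].

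**Theorem 4.** *Let A1–A5 hold, $T\ge2$ and $\lambda_T\le1$. Suppose one of the following is known:*

*(i) $\mathbf W_1=\mathbf 0$;*

*(ii) $\mathbf W_2=\mathbf I_N$;*

*(iii) $E(\boldsymbol\epsilon_t\boldsymbol\epsilon_t^{\mathrm T}\mid\mathcal H_t)=\mathbf D$ for all $t$, where $\mathbf D$ is an unknown nonrandom diagonal matrix with entries at least a given $\sigma_1^2\in(0,\sigma_0^2]$.*

*Then there is an estimator with $\|\check{\boldsymbol\Pi}-\boldsymbol\Pi\|_\infty\le C\lambda_T$ with probability at least $1-5(N\vee T)^{-2}$. In case (iii), $C$ also depends on $\sigma_1$. For $N\ge T\vee N_0$, this rate is minimax in each case, even for the total impacts.*

**Remark 2.** The lower bound on the variances in (iii) cannot be dropped. The proof of Theorem 3 is unchanged if only the units called heads there have nonzero errors, and the errors are then independent.

Finally, Theorem 2 has to use the equations jointly.

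**Theorem 5.** *Let $N\ge N_0$ and $\log N\le T\le N$, and let the design be randomized. For every estimator $\widetilde{\boldsymbol\Pi}_1$ that depends only on $(y_{t1},\mathbf X_t)_{t\le T}$, there is a model satisfying A1–A5 in which*
$$P\big(\|\widetilde{\boldsymbol\Pi}_1-\boldsymbol\Pi_1\|_1\ge c\lambda_T^{2\alpha'}\big)\ge\frac12,\qquad\alpha'=\frac{\log(1/\eta)}{\log(d^2/\eta^2)}<\alpha.$$

## 5 Practical Implementation

The grid satisfies
$$|\mathcal Q|\le\{N(K+1)(4bT+1)\}^{n_0}.\tag{5.1}$$
Each period needs one pass over $\mathcal Q$ per unit and one matrix inversion, and step 4 is a convex problem. The cost is thus polynomial in $N$ and $T$ for fixed $d$, $K$ and $b$. Its degree grows with $n_0$, so the estimator shows what is attainable but is not a fast routine. By contrast, the estimator in Theorem 1 is a single sample covariance, given in (8.2).

Upper bounds for $d$ and $\eta$ suffice for tuning, provided the bound for $\eta$ is below one. They enter Theorem 2 only through the constant in Lemma 2, so the exponent attained is that of the true $d$ and $\eta$.

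## 6 Numerical Examples

On a large $p$-dimensional lattice, $V_i(\ell)\asymp\ell^p$. Theorem 1 then gives the rate $(\log T)^{p/2}T^{-1/2}$, so the loss on geographic networks of this kind is only logarithmic. If instead $V_i(\ell)\asymp d^\ell$ up to radius $\ell_i(T)$, as on a locally tree-like network, the rate is $T^{-\alpha}$.

| $d$ | $\eta$ | $\alpha$ | $\alpha'$ | Factor in $T$ that halves $T^{-\alpha}$ |
|---|---|---|---|---|
| 2 | 0.5 | 1/3 | 1/4 | 8 |
| 4 | 0.5 | 1/4 | 1/6 | 16 |
| 8 | 0.5 | 1/5 | 1/8 | 32 |
| 3 | 0.9 | 0.080 | 0.044 | about 5500 |

Table 1: Exponents computed from the formulas in Theorems 2 and 5. At the parametric rate the last column would be 4. The final row allows three links of weight 0.3, the weight used in the simulations of Lam and Souza [2014].

## 7 Conclusion

Allowing two unknown weight matrices together with correlated errors has a price even for identified quantities. Euclidean rates for the rows of $\boldsymbol\Pi$ remain parametric. Policy impacts, which add up many small entries, converge at a rate set by the growth of the network.

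These are worst-case rates for individual units. Particular weights, or impacts averaged over units, may be easier. We have not treated unbounded covariates or serially correlated errors. We also do not know whether Theorem 2 can be matched in time polynomial in $d$.

## 8 Appendix

Put $L=2b/(1-\eta)$ and $\sigma=\sigma_0/(1-\eta)$. By A1, $\|\mathbf R\|_\infty\le1/(1-\eta)$ and $\|\mathbf B\|_\infty\le2b$, so $|m_{ti}|\le L$. By A3 and Jensen's inequality, $E(e^{s\nu_{ti}}\mid\mathcal H_t)\le e^{s^2\sigma^2/2}$.

The lower bounds use the following *Gaussian submodel*. Take $\boldsymbol\beta=(1,0,\dots,0)^{\mathrm T}$ and $\boldsymbol\epsilon_t=(\mathbf I_N-\mathbf W_1)\boldsymbol\nu_t$. The $\boldsymbol\nu_t$ are i.i.d. $N(\mathbf 0,\omega^2\mathbf I_N)$, independent of the covariates, with $\omega=\sigma_0/2$. Then $\mathrm{var}(\epsilon_{ti})\le\omega^2(1+\eta^2)$, so A3 holds. Writing $\mathbf X_{t,1}$ for the first column of $\mathbf X_t$, the Kullback–Leibler divergence between two such models is
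$$\frac1{2\omega^2}\sum_{t=1}^TE\|(\boldsymbol\Pi-\boldsymbol\Pi')\mathbf X_{t,1}\|_2^2.\tag{8.1}$$
For the randomized design this equals $T\|\boldsymbol\Pi-\boldsymbol\Pi'\|_F^2/(2\omega^2)$.

We use Fano's inequality in the following form (see Tsybakov [2009], chapter 2). Suppose $M\ge16$ laws each have divergence at most $\frac14\log M$ from one reference law, and their parameters are pairwise at least $\Delta$ apart. Then, under one of these laws, any given estimator errs by at least $\Delta/2$ with probability at least $1/2$.

***Proof of Lemma 1.*** (a) We have $\boldsymbol\Pi=\sum_{k\ge0}\mathbf W_1^k\mathbf W_2$. The $k$-th term has absolute row sums at most $2\eta^k$, and its $i$-th row is supported within distance $k+1$ of $i$. Only the terms with $k\ge\ell$ contribute beyond distance $\ell$.

(b) Take a tree of shortest paths from $i$ to the support of $\mathbf a$, with all leaves in that support. Put $F_i=1$. For $j\ne i$ in the tree, let $F_j>0$ be the sum of $|a_l|\eta^{-\mathrm{dist}(i,l)}$ over $j$ and its descendants.

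If $p$ is the parent of $j$, set $w_{1,pj}=\pm\eta F_j/F_p$. All other entries of $\mathbf W_1$ are zero. The values $F_j$ of the children of $p$ sum to at most $F_p$, so $\|\mathbf W_1\|_\infty\le\eta$.

The entry $R_{ij}$ is the product of the weights on the path from $i$ to $j$. Hence $|R_{ij}|=\eta^{\mathrm{dist}(i,j)}F_j\ge|a_j|$. Choose the signs from the root downwards so that $R_{ij}a_j\ge0$. Then $\phi_j=a_j/R_{ij}$ lies in $[0,1]$.

Let $\mathbf M$ have entries $M_{pj}=\phi_jw_{1,pj}$ on the tree and zero elsewhere, and put $\mathbf W_2=\mathbf I_N-\mathbf W_1+\mathbf M$. Its off-diagonal entries are $-(1-\phi_j)w_{1,pj}$, so A1 holds. Moreover $\boldsymbol\Pi=\mathbf I_N+\mathbf R\mathbf M$, and
$$(\mathbf R\mathbf M)_{ij}=R_{ip}\,\phi_jw_{1,pj}=\phi_jR_{ij}=a_j.$$

For the other pair, delete the links of unit $i$ from both matrices. Row $i$ of $\boldsymbol\Pi$ becomes $\mathbf e_i$. No unit links to $i$, so the other rows do not change. □

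***Proof of Theorem 1.*** For the upper bound take $\ell=\ell_i(T)-1$, so that $V_i(\ell)\le T\eta^{2\ell}$. Define
$$\widehat\tau_i=\frac1T\sum_{t=1}^Ty_{ti}\zeta_t,\qquad\zeta_t=\sum_{j:\,\mathrm{dist}(i,j)\le\ell}X_{t,j1}.\tag{8.2}$$
Given $\mathcal F_{t-1}$, the summand has mean $\sum_{j:\,\mathrm{dist}(i,j)\le\ell}\Pi_{ij}$ and second moment at most $(L^2+\sigma^2)V_i(\ell)$. The centred summands are martingale differences. With Lemma 1(a),
$$E|\widehat\tau_i-\tau_i|\le\{(L^2+\sigma^2)V_i(\ell)/T\}^{1/2}+\frac{2\eta^\ell}{1-\eta}\le C\rho_i(T).$$

For the lower bound take $\ell=\ell_i(T)$ and $V=V_i(\ell)$. Then $V\ge2$, so $V-1\ge T\eta^{2\ell}/2$. Let $c_0=\min(1,\omega/2)$. Put $a_j=c_0\eta^\ell/(V-1)$ for the units $j\ne i$ within distance $\ell$, and $a_j=0$ otherwise.

Lemma 1(b) gives two Gaussian submodels whose values of $\tau_i$ differ by $c_0\eta^\ell$. By (8.1), their divergence is
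$$\frac{Tc_0^2\eta^{2\ell}}{2\omega^2(V-1)}\le\frac14.$$
By Pinsker's inequality their total variation distance is below $1/2$. Every estimator therefore has risk at least $c_0\eta^\ell/4$ under one of them. □

***Proof of Lemma 2.*** Put $q=3\log(N\vee T)$ and
$$\begin{gathered}h=\min\Big\{\frac1{8L^2},\frac{1-\eta}{8\sigma^2}\Big\},\qquad r^2=\frac{2H+8L^2q}{uT},\\ H=\frac2{1-\eta}\Big\{\frac{2n_0^2L^2}{1-\eta}+\frac{\log|\mathcal Q|+2q}h\Big\}.\end{gathered}\tag{8.3}$$
By (5.1), $H\le Cq$ and $r\le C\lambda_T$. Let $\kappa=2h\sigma^2\le(1-\eta)/4$.

The matrix $\widehat{\boldsymbol\Gamma}_t$ is $\mathcal F_{t-1}$-measurable, with $\|\widehat{\boldsymbol\Gamma}_t\|_\infty\le L$. So $\widehat{\mathbf m}_t$ is $\mathcal H_t$-measurable, with $\|\widehat{\mathbf m}_t\|_\infty\le L$.

Fix $i$, and define
$$g_t(\boldsymbol\theta)=\mathbf w^{\mathrm T}\widehat{\mathbf m}_t+\mathbf v^{\mathrm T}\mathbf x_t-m_{ti}.$$
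Since $\eta L+2b=L$, we have $|g_t|\le2L$ on $\mathcal Q$. Let $p_t$ denote the normalized weights in step 1. Step 2 says that $\widehat{\mathbf m}_t=\overline{\mathbf W}_t\widehat{\mathbf m}_t+\overline{\mathbf B}_t\mathbf x_t$. Hence
$$\bar g_t:=\sum_{\boldsymbol\theta}p_t(\boldsymbol\theta)g_t(\boldsymbol\theta)=\widehat m_{ti}-m_{ti}.$$

Define
$$Z_t=\sum_{\boldsymbol\theta\in\mathcal Q}\exp\Big[-h\sum_{s\le t}\{g_s(\boldsymbol\theta)^2-2\nu_{si}g_s(\boldsymbol\theta)\}\Big].$$
The weights $p_t$ are proportional to the terms of $Z_{t-1}$. The function $g\mapsto e^{-h(1-\kappa)g^2}$ is concave on $[-2L,2L]$, because $8hL^2\le1$. Therefore
$$E(Z_t/Z_{t-1}\mid\mathcal H_t)\le\sum_{\boldsymbol\theta}p_t(\boldsymbol\theta)e^{-h(1-\kappa)g_t(\boldsymbol\theta)^2}\le e^{-h(1-\kappa)\bar g_t^2}.$$
Thus $Z_t\exp\{h(1-\kappa)\sum_{s\le t}\bar g_s^2\}$ is a supermartingale starting at $|\mathcal Q|$. With probability at least $1-e^{-q}$,
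$$\log Z_T+h(1-\kappa)\sum_t\bar g_t^2\le\log|\mathcal Q|+q.$$

Round the $i$-th row of $(\mathbf W_1,\mathbf B)$ towards zero to obtain $\boldsymbol\theta^\circ\in\mathcal Q$, and write $g_t^\circ=g_t(\boldsymbol\theta^\circ)$. The process $\exp\{-2h\sum_{s\le t}\nu_{si}g_s^\circ-h\kappa\sum_{s\le t}(g_s^\circ)^2\}$ is also a supermartingale. Keeping only the term $\boldsymbol\theta^\circ$ in $Z_T$, we get, with probability at least $1-e^{-q}$,
$$\log Z_T\ge-h(1+\kappa)\sum_t(g_t^\circ)^2-q.$$
So with probability at least $1-2Ne^{-q}$, for every $i$,
$$(1-\kappa)\sum_t\bar g_t^2\le(1+\kappa)\sum_t(g_t^\circ)^2+\frac{\log|\mathcal Q|+2q}h.\tag{8.4}$$

Let $\mathcal E^2=\max_j\sum_t(\widehat m_{tj}-m_{tj})^2$. By (2.2), $g_t^\circ$ differs from $\sum_jw_{1,ij}(\widehat m_{tj}-m_{tj})$ by at most $n_0L/T$. Minkowski's inequality and convexity give
$$\sum_t(g_t^\circ)^2\le(\eta\mathcal E+n_0L)^2\le\eta\mathcal E^2+\frac{n_0^2L^2}{1-\eta}.$$
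Insert this in (8.4) and maximize over $i$. Since $(1-\kappa)-(1+\kappa)\eta\ge(1-\eta)/2$, we obtain $\mathcal E^2\le H$. This is the first claim.

For the second, let $\xi_t=\bar g_t^2/(4L^2)\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{s\le t}\{E(\xi_s\mid\mathcal F_{s-1})/2-\xi_s\}$ is a supermartingale. Outside a further event of probability $Ne^{-q}$, for every $i$,
$$\sum_tE(\bar g_t^2\mid\mathcal F_{t-1})\le2H+8L^2q.$$
By A2, the $t$-th term is at least $u$ times the squared Euclidean distance between $\boldsymbol\Pi_i$ and the first $N$ entries of row $i$ of $\widehat{\boldsymbol\Gamma}_t$. Averaging over $t$ and using convexity gives $\|\overline{\boldsymbol\Pi}_i-\boldsymbol\Pi_i\|_2\le r$. Finally, $3Ne^{-q}\le3(N\vee T)^{-2}$. □

***Proof of Theorem 2.*** Work on the event of Lemma 2, and put $\boldsymbol\delta=\widehat{\boldsymbol\Pi}_i-\boldsymbol\Pi_i$. The true row is feasible in step 4. Hence $\|\boldsymbol\delta\|_2\le2r$ and $\|\widehat{\boldsymbol\Pi}_i\|_1\le\|\boldsymbol\Pi_i\|_1$. For any index set $S$, the latter inequality gives
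$$\|\boldsymbol\delta_{S^c}\|_1\le\|\boldsymbol\delta_S\|_1+2\|\boldsymbol\Pi_{i,S^c}\|_1.$$

Let $S$ be the union of the supports of the $i$-th rows of $\mathbf W_1^k\mathbf W_2$ for $k<\ell$. Then $|S|\le V_i(\ell)$, and also $|S|\le(d+1)(d^\ell-1)/(d-1)\le3d^\ell$. As in Lemma 1(a), $\|\boldsymbol\Pi_{i,S^c}\|_1\le2\eta^\ell/(1-\eta)$. So for every $\ell\ge0$,
$$\|\boldsymbol\delta\|_1\le4r\min\{V_i(\ell),3d^\ell\}^{1/2}+\frac{4\eta^\ell}{1-\eta}.$$

Taking $\ell=\ell_i(\lambda_T^{-2})-1$ gives $\lambda_TV_i(\ell)^{1/2}\le\eta^\ell$, and hence the first bound.

For the second, take the least $\ell\ge0$ with $(\eta^2/d)^\ell\le\lambda_T^2$. Then $\lambda_Td^{\ell/2}\le d^{1/2}\eta^{\ell-1}$. Since $(\eta^2/d)^\alpha=\eta$, we also have $\eta^\ell\le\lambda_T^{2\alpha}$. □

***Proof of Theorem 3.*** Let $w=\eta/d$ and $c_0=\min(1,\alpha\omega^2/2)$. Let $\ell\ge0$ be the least integer with $(\eta^2/d)^\ell\le c_0\lambda_T^2$, and put $m=d^\ell$. By minimality,
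$$\eta^\ell\ge c\lambda_T^{2\alpha},\qquad m=\{(d/\eta^2)^\ell\}^{1-2\alpha}\le CN^{1-2\alpha}.$$

We build a block of units from the complete $d$-ary tree of depth $\ell$, with root $o$. Every link has weight $w$.

- Each vertex $v$ has two units, $v^+$ and $v^-$.
- For each child $v'$ of $v$, the unit $v^\pm$ has a global link to $v'^{\pm}$ and a local link to $v'^{\mp}$.
- Each leaf $v$ has a third unit $v^0$, with no links, and a sign $z_v$. The unit $v^{z_v}$ has a local link to $v^0$.
- One more unit is the *head*. In state $\pm$ it has a global link to $o^\pm$ and a local link to $o^\mp$.

The block has at most $5m$ units. Each column of $\mathbf W_1$ and of $\mathbf W_2-\mathbf I_N$ has at most one nonzero entry. So A1, A4 and A5 hold.

Write $\mathbf f_j=\boldsymbol\Pi_j-\mathbf e_j$. From $\boldsymbol\Pi=\mathbf W_1\boldsymbol\Pi+\mathbf W_2$, at an internal vertex $v$ with children $v'$,
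$$\mathbf f_{v^\pm}=w\sum_{v'}(\mathbf e_{v'^+}+\mathbf e_{v'^-}+\mathbf f_{v'^\pm}),\quad\text{so}\quad\mathbf f_{v^+}-\mathbf f_{v^-}=w\sum_{v'}(\mathbf f_{v'^+}-\mathbf f_{v'^-}).$$
At a leaf this difference is $wz_v\mathbf e_{v^0}$. No unit links to the head. Switching the head from state $-$ to state $+$ therefore changes only its own row of $\boldsymbol\Pi$, and does so by
$$\mathbf a=w(\mathbf f_{o^+}-\mathbf f_{o^-})=w^{\ell+2}\sum_{\text{leaves }v}z_v\mathbf e_{v^0}.$$
Thus $\|\mathbf a\|_1=w^2\eta^\ell$ and $\|\mathbf a\|_2^2=w^4(\eta^2/d)^\ell\le c_0\lambda_T^2$.

Form $M=\lfloor N/(5m)\rfloor$ disjoint blocks, leaving the remaining units isolated. For $N\ge N_0$ we have $M\ge N^\alpha\vee16$. In the Gaussian submodel, let the reference law have all heads in state $-$. Let the $g$-th hypothesis switch only the head of block $g$.

For (a), take all $z_v=+$. By (8.1), each divergence is at most
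$$\frac{c_0\log N}{2\omega^2}\le\frac\alpha4\log N\le\frac14\log M.$$
Any two hypotheses have total impacts differing by $w^2\eta^\ell$ at some head. Fano's inequality gives the claim.

For (b), the average of $\sum_tE(\mathbf a^{\mathrm T}\mathbf X_{t,1})^2$ over all choices of the signs $z_v$ is at most $T\|\mathbf a\|_2^2$. In each block choose signs that do not exceed this average. The same bound on the divergences holds, and the impact matrices are pairwise $w^2\eta^\ell$ apart in $\|\cdot\|_\infty$. □

***Proof of Theorem 4.*** Write $\mathbf A=\mathbf I_N-\mathbf W_1$, and let $\|\cdot\|_{\max}$ be the largest absolute entry. We use two facts repeatedly. Multiplying on the left by a matrix with bounded absolute row sums, or on the right by one with bounded absolute column sums, changes $\|\cdot\|_{\max}$ by at most a constant factor. And $\|\cdot\|_\infty\le C\|\cdot\|_{\max}$ for matrices with boundedly many nonzero entries per row.

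In cases (i) and (ii), choose $(\mathbf W_1',\mathbf W_2')$ in the compact parameter set of that case to minimize $\|\boldsymbol\Pi'-\overline{\boldsymbol\Pi}\|_{\max}$. Put $\check{\boldsymbol\Pi}=\boldsymbol\Pi'$. On the event of Lemma 2, $\|\boldsymbol\Pi'-\boldsymbol\Pi\|_{\max}\le2r$.

In case (i) this difference has sparse rows, and the bound follows. In case (ii),
$$\mathbf W_1'-\mathbf W_1=\mathbf A(\boldsymbol\Pi'-\boldsymbol\Pi)\mathbf A'$$
has sparse rows and entries at most $C\lambda_T$. The identity $\boldsymbol\Pi'-\boldsymbol\Pi=\mathbf R(\mathbf W_1'-\mathbf W_1)\mathbf R'$ then gives the bound.

In case (iii), let
$$\boldsymbol\Omega=\mathbf R\mathbf D\mathbf R^{\mathrm T},\qquad\widehat{\boldsymbol\Omega}=\frac1T\sum_t(\mathbf y_t-\widehat{\mathbf m}_t)(\mathbf y_t-\widehat{\mathbf m}_t)^{\mathrm T}.$$
The variables $\nu_{ti}\nu_{tj}-\Omega_{ij}$ are conditionally sub-exponential martingale differences. By Bernstein's inequality and a union bound, their averages are all at most $C\lambda_T$ in absolute value, with probability at least $1-2(N\vee T)^{-2}$. Lemma 2 and the Cauchy–Schwarz inequality then give $\|\widehat{\boldsymbol\Omega}-\boldsymbol\Omega\|_{\max}\le C\lambda_T$.

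Choose an admissible $(\mathbf W_1',\mathbf W_2',\mathbf D')$, with the diagonal of $\mathbf D'$ in $[\sigma_1^2,\sigma_0^2]$, to minimize
$$\|\boldsymbol\Pi'-\overline{\boldsymbol\Pi}\|_{\max}+\|\boldsymbol\Omega'-\widehat{\boldsymbol\Omega}\|_{\max},$$
and put $\check{\boldsymbol\Pi}=\boldsymbol\Pi'$. Then $\boldsymbol\Pi'-\boldsymbol\Pi$ and $\boldsymbol\Omega'-\boldsymbol\Omega$ have entries at most $C\lambda_T$.

By A4 and A5, the matrices
$$\boldsymbol\Theta=\boldsymbol\Omega^{-1}=\mathbf A^{\mathrm T}\mathbf D^{-1}\mathbf A,\qquad\boldsymbol\Lambda=\boldsymbol\Theta\boldsymbol\Pi=\mathbf A^{\mathrm T}\mathbf D^{-1}\mathbf W_2$$
have at most $(d+1)^2$ nonzero entries per row. The matrices $\boldsymbol\Theta$, $\boldsymbol\Omega$ and $\boldsymbol\Pi$ have bounded absolute row and column sums. The same holds for their primed versions. Now
$$\boldsymbol\Theta'-\boldsymbol\Theta=\boldsymbol\Theta'(\boldsymbol\Omega-\boldsymbol\Omega')\boldsymbol\Theta,\qquad\boldsymbol\Lambda'-\boldsymbol\Lambda=\boldsymbol\Theta'(\boldsymbol\Pi'-\boldsymbol\Pi)+(\boldsymbol\Theta'-\boldsymbol\Theta)\boldsymbol\Pi.$$
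Both differences are at most $C\lambda_T$ in $\|\cdot\|_{\max}$, and hence, by sparsity, in $\|\cdot\|_\infty$. The bound follows from
$$\boldsymbol\Pi'-\boldsymbol\Pi=\boldsymbol\Omega'\{(\boldsymbol\Lambda'-\boldsymbol\Lambda)-(\boldsymbol\Theta'-\boldsymbol\Theta)\boldsymbol\Pi\}.$$

For the lower bound, use the randomized design and form $\lfloor N/2\rfloor$ disjoint pairs of units. The reference law has no links. The $g$-th hypothesis has one link, of weight $c\lambda_T$, inside pair $g$. In case (ii) the link is global and we use the Gaussian submodel. In cases (i) and (iii) it is local and the errors are i.i.d. $N(0,\sigma_0^2)$. The divergences are at most $c^2\log N/(2\omega^2)$, and the total impacts are $c\lambda_T$ apart. Fano's inequality applies for small $c$. □

***Proof of Theorem 5.*** We embed a sparse regression problem of the type studied by Raskutti et al. [2011]. Let $w=\eta/d$ and $c_0=\min(1,\omega^2/16)$. Let $\ell\ge1$ be the least integer with $w^{2\ell}\le c_0\lambda_T^2$. Then
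$$m=d^\ell\le w^{-\ell}\le CN^{1/2},\qquad\eta^\ell=(w^{2\ell})^{\alpha'}\ge c\lambda_T^{2\alpha'}.$$

In the Gaussian submodel, take $\mathbf W_2=\mathbf I_N$. Let $\mathbf W_1$ be a complete $d$-ary tree of depth $\ell$, rooted at unit 1, with weights $w$. Fix the internal units, of which there are fewer than $m$. Choose each of the $m$ leaves from its own pool of $n=\lfloor N/m\rfloor-1$ units. For $N\ge N_0$ we have $\log(n/4)\ge\frac14\log N$.

Row $\boldsymbol\Pi_1$ is a fixed vector plus $w^\ell$ at each chosen leaf. A Hamming ball of radius $m/2$ contains at most $2^mn^{m/2}$ choices. So there are $M\ge(n/4)^{m/2}$ choices that differ pairwise in more than $m/2$ leaves. Their rows are at least $mw^\ell=\eta^\ell$ apart in $L_1$, and $\log M\ge(m/8)\log N$.

Take the tree without its leaves as the reference. The law of $(y_{t1},\mathbf X_t)_{t\le T}$ under each choice has divergence
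$$\frac{Tmw^{2\ell}}{2\omega^2}\le\frac m{32}\log N\le\frac14\log M$$
from the reference law. Fano's inequality completes the proof. □
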